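# On the Size of Strong Formulations of Robust 0–1 Programming with a Weighted Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atamtürk's compact strong formulations of robust 0–1 programming use a quadratic number of inequalities to model a budget uncertainty set. We ask how many inequalities are needed to obtain exactly the same linear programming bound when the formulation may be tailored to the uncertainty set. The answer is governed by the $n$ weights of the budget. If they are integers of at most $L$ bits, or take at most $L$ distinct values, then $O(Ln\log^2 n)$ inequalities suffice. Conversely, for $L\ge 6\log_2 n$, some sets with $L$-bit weights require $\Omega(n\min\{n,L\}/\log^2 n)$ inequalities. For unrestricted weights the worst case is $\Theta(n^2)$. The same argument shows that the single-machine completion time polytope has extension complexity $\Theta(n^2)$ in the worst case over all processing times, although it is combinatorially a permutahedron.

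**Key words.** Robust optimization – Extended formulations – Nonnegative rank – Scheduling polyhedra

## 1. Introduction

Bertsimas and Sim [4] showed that a 0–1 problem with a bounded number of deviating objective coefficients has a compact robust counterpart. Its linear programming (LP) relaxation is weak. Atamtürk [2] allowed a weighted budget constraint and gave the strongest formulations that do not depend on the nominal problem. For unit weights, Joung and Park [9] derive cuts from submodularity, and Büsing, Gersing and Koster [5] develop a branch-and-bound method from a bilinear formulation. This paper concerns the number of inequalities that the strength of the formulations in [2] requires.

### 1.1. Problem description

Let $\mathcal F\subseteq\{0,1\}^n$ be the nominal feasible set and $a$ the nominal cost. In the normal form of [2], a budget uncertainty set is given by *weights* $b>0$, a *budget* $h>0$ and *deviations* $0=d_0<d_1\le\dots\le d_n$. The robust problem is

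$$\min_{x\in\mathcal F}\Big\{a'x+\max\Big\{\sum_{i=1}^n d_iw_ix_i:\ \mathbf 1'w\le h,\ \mathbf 0\le w\le b\Big\}\Big\}.$$

The model of [4] is the case $b=\mathbf 1$. By duality, the problem is equivalent to

$$\text{(RP)}\qquad \min\{a'x+b'y+hz:\ x\in\mathcal F,\ (x,y,z)\in\mathcal R\},$$

where

$$\mathcal R=\{(x,y,z)\in\{0,1\}^n\times\mathbb R^{n+1}_+:\ y_i+z\ge d_ix_i,\ i\in[1,n]\}.$$

Formulations RP1–RP3 of [2] replace $\mathcal R$ with descriptions of $\operatorname{conv}(\mathcal R)$. We use two facts from that paper. First, for $T=\{i_1<\dots<i_q\}\subseteq[1,n]$ and $i_0=0$, the inequality

$$\sum_{l=1}^q(d_{i_l}-d_{i_{l-1}})x_{i_l}\le z+\sum_{i\in T}y_i\tag{1}$$

is valid for $\mathcal R$. Second, RP3 describes $\operatorname{conv}(\mathcal R)$ with $n^2/2+O(n)$ inequalities.

In an application $b$ and $h$ are fixed, and $(y,z)$ matters only through $b'y+hz$. Therefore, define

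$$\mathcal E=\{(x,\tau):\ \tau\ge b'y+hz\ \text{ for some }(x,y,z)\in\operatorname{conv}(\mathcal R)\}.$$

For an LP relaxation $\mathcal F_{LP}$ of $\mathcal F$, the common bound of RP1–RP3 is

$$\min\{a'x+\tau:\ x\in\mathcal F_{LP},\ (x,\tau)\in\mathcal E\}.$$

Any extended formulation of $\mathcal E$ thus gives this bound for every nominal problem.

Conversely, consider any linear system in $x$ and auxiliary variables that implies $\mathbf 0\le x\le\mathbf 1$, together with a linear cost $\tau$. Suppose it gives this bound for $\mathcal F=\{0,1\}^n$ and every $a$. Then its epigraph in the space of $(x,\tau)$ has the same supporting halfspaces as $\mathcal E$, and so equals $\mathcal E$. Up to one inequality, the smallest formulation with the strength of RP1–RP3 is therefore the smallest extended formulation of $\mathcal E$.

### 1.2. Motivation and outline

Optimization over $\operatorname{conv}(\mathcal R)$ amounts to sorting [2], and Goemans [8] showed that sorting can be expressed with $O(n\log n)$ inequalities. One may therefore hope for a strong formulation of nearly linear size. We show that this is possible when the weights are short, and impossible in general.

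In Section 2 we prove that, for distinct deviations, RP3 is an asymptotically smallest description of $\operatorname{conv}(\mathcal R)$. In Section 3 we use the weights to describe $\mathcal E$ with $O(Ln\log^2n)$ inequalities. In Section 4 we show that the factor $L$ is necessary up to logarithms. In Section 5 we apply the lower bound to scheduling, and we conclude in Section 6.

The construction uses the relaxed sorting networks of [8, 10], and its multiscale step is modeled on Batcher's merging networks [3]. The lower bounds rest on Yannakakis' factorization theorem [14]. Section 2 uses a fooling set; see [6]. Section 4 uses the orders of magnitude of the slacks as well as their zero pattern, an idea that underlies Shitov's tropical bounds [13]. That polytopes of one combinatorial type can have very different extension complexities is known from polygons [7].

### 1.3. Notation

We write $[p,q]$ for the integers from $p$ to $q$, $[\![\cdot]\!]$ for the indicator of a condition, and $\Delta_k=d_k-d_{k-1}$. The *size* of a linear system is its number of inequalities. For a polyhedron $P$, $\operatorname{xc}(P)$ is the minimum size of a system that projects onto $P$. For a nonnegative matrix $M$, $\operatorname{rk}_+(M)$ is the minimum number of nonnegative rank-one matrices that sum to $M$.

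If $M$ lists the slacks of some valid inequalities of $P$ at some points of $P$, then [14]

$$\operatorname{rk}_+(M)\le \operatorname{xc}(P)+1.\tag{2}$$

Indeed, by Farkas' lemma, each slack is a nonnegative combination of the slacks of the extended system and the constant 1.

## 2. The convex hull of $\mathcal R$

We begin with a description by thresholds, in the spirit of the Lovász extension [11]. Let $\Theta=\{\theta\in\mathbb R^n:1\ge\theta_1\ge\dots\ge\theta_n\ge0\}$.

**Proposition 1.** *A point $(x,y,z)$ is in $\operatorname{conv}(\mathcal R)$ if and only if $\mathbf 0\le x\le\mathbf 1$ and, for some $\theta\in\Theta$,*

$$z\ge\sum_{k=1}^n\Delta_k\theta_k,\qquad y_i\ge\sum_{k=1}^i\Delta_k(x_i-\theta_k)^+,\quad i\in[1,n].$$

*Proof.* The set described is convex. Given a point of $\mathcal R$, let $\theta_k=1$ if $d_k\le z$, let $\theta_k=(z-d_{k-1})/\Delta_k$ if $d_{k-1}\le z<d_k$, and let $\theta_k=0$ otherwise. Then $\sum_{k\le i}\Delta_k\theta_k=\min\{z,d_i\}$, and the inequalities hold.

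Conversely, draw $\omega$ uniformly from $(0,1]$ and put

$$X_i=[\![\omega\le x_i]\!],\qquad Z=\sum_k\Delta_k[\![\omega\le\theta_k]\!],\qquad Y_i=(d_i-Z)^+X_i=\sum_{k\le i}\Delta_k[\![\theta_k<\omega\le x_i]\!].$$

Then $(X,Y,Z)\in\mathcal R$. The expectation of $X$ is $x$, and those of $Z$ and $Y_i$ are the right-hand sides above. The claim follows because $\mathcal R$ is closed under increasing $y$ and $z$. □

Consequently, $(x,\tau)\in\mathcal E$ if and only if $\mathbf 0\le x\le\mathbf 1$ and

$$\tau\ge\sum_{k=1}^n\Delta_k\Big(h\theta_k+\sum_{i=k}^n b_i(x_i-\theta_k)^+\Big)\quad\text{for some }\theta\in\Theta.\tag{3}$$

The next theorem shows that nothing substantial can be saved without using the weights.

**Theorem 1.** *If $d_1<\dots<d_n$, then $\operatorname{xc}(\operatorname{conv}(\mathcal R))=n^2/2+O(n^{3/2})$.*

*Proof.* RP3 gives the upper bound. For $k\in[0,n]$ and $X\subseteq[1,n]$, consider the point of $\mathcal R$ with $z=d_k$, $x_i=[\![i\in X]\!]$ and $y_i=(d_i-d_k)^+x_i$. Let $j^-$ be the predecessor of $j\in T$ in $T\cup\{0\}$. The slack of (1) at this point is

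$$\sum_{j\in T\cap X}(d_{j^-}-d_k)^++\sum_{j\in T\setminus X}\big(\min\{d_k,d_j\}-d_{j^-}\big)^++(d_k-d_{\max T})^+ .$$

It vanishes if and only if $\max T\ge k$, $j^-\le k$ for all $j\in T\cap X$, and $j^-\ge k$ for all $j\in T\setminus X$.

Call the positive multiples of $\lceil\sqrt n\,\rceil$ *hubs*, and let $\bar p$ be the smallest hub not less than $p$. Consider the pairs $(p,j)$ with $1\le p\le\bar p<j\le n$ and $j$ not a hub. There are $n^2/2-O(n^{3/2})$ of them. To $(p,j)$ assign the inequality and the point given by

$$T=\{\text{hubs less than }p\}\cup\{p,j\},\qquad k=p-1,\qquad X=[1,\bar p]\cup\{j\}.$$

This inequality has positive slack at this point, since $j\in X$ and $j^-=p>k$.

Now take distinct pairs $(p,j)$ and $(p',j')$ with $p'\le p$.

If $j'\in\{p,j\}$, then $p'\le k$, $T'\subseteq X$ and $\max T'>k$. All predecessors in $T'$ are at most $p'$. So the inequality of $T'$ is tight at $(k,X)$.

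Otherwise, let $g$ be the first element of $T$ that is at least $p'$. The elements of $T$ up to $g$ lie in $X'$ and have predecessors at most $k'$. The later elements lie outside $X'$ and have predecessors greater than $k'$. So the inequality of $T$ is tight at $(k',X')$.

Hence no nonnegative rank-one summand of the slack matrix is positive at two of its diagonal entries. The result follows from (2). □

## 3. A small formulation for short weights

Inequality (3) has a quadratic number of terms $(x_i-\theta_k)^+$. We show that terms of equal weight can be modeled together, because the thresholds $\theta$ are sorted.

### 3.1. A factorization

For integers $\alpha$ and $\gamma$, let $\mu(\alpha,\gamma)=\alpha^+$ if $\gamma\ge0$, and $\mu(\alpha,\gamma)=(-\alpha)^+$ if $\gamma<0$.

**Lemma 1.** *Let $W\ge3$ be a power of 3. The matrix with rows $(j,k)\in[0,W-1]^2$, columns $(t,s)\in[0,W-1]^2$ and entries $\mu(j-t,s-k)$ has nonnegative rank at most $162\,W\log_3W$.*

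*Proof.* Fix a column $(t,s)$. For $(j,k)\in\mathbb Z^2$ write $\alpha=j-t$ and $\gamma=s-k$. We decompose the column into periodic functions, one for each scale.

For $w\in\{1,3,9,\dots\}$, a *$w$-cell* is a set on which $J=\lfloor j/w\rfloor$ and $J'=\lfloor k/w\rfloor$ are constant. Let $Z_w$ be the union of the $w$-cells with

$$\big|J+J'-\lfloor t/w\rfloor-\lfloor s/w\rfloor\big|\le1.$$

On $Z_w$ we have $|\alpha-\gamma|\le w+2(w-1)<3w$. Also $Z_w\subseteq Z_{3w}$, because the corresponding integer at scale $3w$ has absolute value at most $(1+4)/3$.

Let $\rho_w$ be the integer nearest to $\alpha/(9w)$. It is unique, since $9w$ is odd. Put

$$\delta_w=|\alpha-9w\rho_w|,\qquad g_w=\mu(\alpha-9w\rho_w,\ \gamma-9w\rho_w).$$

Thus $\delta_w$ is the distance from $\alpha$ to $9w\mathbb Z$, and depends only on $j$. We note two facts.

(a) If $|\alpha-\gamma|<\delta_w$, then both arguments of $\mu$ have the same sign, so $g_w=\delta_w$.

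(b) If $\rho_w$ is not constant on a cell of side at most $w$, then $\delta_w>9w/2-w>3w$ throughout that cell.

Let $G_w$ equal $g_w$ on $Z_w$ and zero elsewhere. It is invariant under $(j,k)\mapsto(j+9w,k-9w)$. On $[0,W-1]^2$ we have $G_W=\mu(\alpha,\gamma)$. So the column equals

$$G_1+\sum_{w=1,3,\dots,W/3}D_w,\qquad\text{where } D_w=G_{3w}-G_w.$$

Call a function on a cell *simple* if it has the form $A(j)+B_k(j)$, where $A\ge0$ and each $B_k$ is affine and nonnegative on the cell.

*Claim.* $D_w$ is simple on every $w$-cell.

Outside $Z_{3w}$ we have $D_w=0$. Next take a $w$-cell in $Z_{3w}\setminus Z_w$, where $D_w=g_{3w}$. If $\rho_{3w}$ is not constant on it, then $D_w=\delta_{3w}$ by (a) and (b). Otherwise $D_w=\mu(\alpha',\gamma')$ with $\alpha'=\alpha-27w\rho_{3w}$ and $\gamma'=\gamma-27w\rho_{3w}$. The point with $\alpha'=\gamma'=0$ belongs to $Z_w$, so it is not in the cell. Hence $\alpha'$ or $\gamma'$ has constant sign on the cell. In the first case $D_w$ is, for each $k$, either zero or the affine function $|\alpha'|$. In the second case it depends only on $j$.

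Finally take a $w$-cell in $Z_w$. If $\rho_w$ is not constant on it, then $\delta_{3w}\ge\delta_w>3w$ by (b). So $D_w=\delta_{3w}-\delta_w\ge 0$ by (a), and this depends only on $j$.

Otherwise put $P=9w$, $\alpha'=\alpha-P\rho_w$ and $\gamma'=\gamma-P\rho_w$, so that $|\alpha'|<P/2$. Then $\rho_w=3\rho_{3w}+e$ with a constant $e\in\{-1,0,1\}$. If $e=0$, then $D_w=0$. If $e=\pm1$, then $g_{3w}=P+e\alpha'$ by (a), and

$$D_w=\begin{cases}\big(P/2-(-\alpha')^+\big)+\big(P/2+\alpha'[\![\gamma'<0]\!]\big),&e=1,\\[2pt] \big(P/2-(\alpha')^+\big)+\big(P/2-\alpha'[\![\gamma'\ge0]\!]\big),&e=-1.\end{cases}$$

Both expressions are simple. This proves the claim.

Group the $w$-cells of $[0,W-1]^2$ into classes according to $J+J'$ and $J\bmod27$. There are at most $54W/w$ classes. By periodicity, $D_w$ is the same function of $j_0=j\bmod w$ and $k_0=k\bmod w$ on all cells of a class. Being simple, it is a nonnegative combination of the $3w$ functions

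$$[\![j_0=l]\!],\qquad j_0[\![k_0=l]\!],\qquad (w-1-j_0)[\![k_0=l]\!],\qquad l\in[0,w-1].$$

The same holds for $G_1$ with $w=1$. These functions, restricted to the individual classes, do not depend on $(t,s)$. There are at most $162W$ of them at each of the $\log_3W$ scales. □

### 3.2. Terms of equal weight

**Lemma 2.** *Let $p,q\le N$ with $N\ge2$. The set of $(x,\theta,v)\in\mathbb R^p\times\mathbb R^q\times\mathbb R^q$ satisfying*

$$\mathbf 0\le x\le\mathbf 1,\qquad 1\ge\theta_1\ge\dots\ge\theta_q\ge0,\qquad v_k\ge\sum_{i=1}^p(x_i-\theta_k)^+,\quad k\in[1,q],$$

*has an extended formulation with $O(N\log N)$ variables and inequalities.*

*Proof.* Keep the constraints on $x$ and $\theta$. Take a sorting network on $p$ inputs with $O(N\log N)$ comparators [1], and feed it $x$. As in [8], model a comparator with inputs $\xi_1,\xi_2$ and outputs $\eta_1,\eta_2$ by

$$\eta_1+\eta_2=\xi_1+\xi_2,\qquad \eta_1\ge\xi_1,\qquad \eta_1\ge\xi_2.$$

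Let $u$ be the output of the network, and require $u_1\ge\dots\ge u_p$. A relaxed comparator cannot decrease the sum of a convex function over the wires. Hence $\sum_i(u_i-\theta_k)^+\ge\sum_i(x_i-\theta_k)^+$ for all $k$.

Apply Lemma 1 with $N<W\le3N$ to write $\mu(j-t,s-k)=\sum_r U_r(j,k)V_r(t,s)$ with $U,V\ge0$. Introduce variables $\lambda\ge\mathbf 0$ and $\bar v\le v$, and impose

$$\bar v_k-\sum_{i=1}^j(u_i-\theta_k)=\sum_rU_r(j,k)\lambda_r,\qquad j\in[0,p],\ k\in[1,q].\tag{4}$$

The left-hand sides are then nonnegative. Since $u$ is sorted, this gives $v_k\ge\sum_i(u_i-\theta_k)^+$. So every solution projects into the stated set.

Conversely, given a point of that set, let the network sort $x$ exactly. Draw $\omega$ uniformly from $(0,1]$, and put $t=|\{i:u_i\ge\omega\}|$ and $s=|\{k:\theta_k\ge\omega\}|$. Let

$$\bar v_k=\mathbb E\big(t\,[\![k>s]\!]\big)=\sum_i(x_i-\theta_k)^+ .$$

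The left-hand side of (4) is the expectation of

$$t\,[\![k>s]\!]-\min\{j,t\}+j\,[\![k\le s]\!]=\mu(j-t,s-k).$$

So (4) holds with $\lambda_r=\mathbb E\,V_r(t,s)$. □

After dependent equations are deleted, the number of equations is also $O(N\log N)$.

### 3.3. The formulation

**Theorem 2.** *Suppose that $b$ is a nonnegative combination of $L$ vectors in $\{0,1\}^n$. This holds if the weights are integers of at most $L$ bits, or if they take at most $L$ distinct values. Then, for all $d$ and $h$,*

$$\operatorname{xc}(\mathcal E)=O(Ln\log^2n).$$

*Proof.* Write $b_i=\sum_{l=1}^Lc_l[\![i\in B_l]\!]$ with $c\ge\mathbf 0$. We linearize (3).

Model the $n$ terms with $i=k$ directly. To partition the pairs $k<i$, split $[1,n]$ into a lower half $I^-$ and an upper half $I^+$, take the block $I^-\times I^+$, and recurse in both halves. The contribution of a block to (3) is

$$\sum_{l=1}^Lc_l\sum_{k\in I^-}\Delta_k\sum_{i\in I^+\cap B_l}(x_i-\theta_k)^+.$$

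For each block and each $l$, replace the innermost sums with the variables $v_k$ of Lemma 2, and impose $\theta\in\Theta$. The coefficients $c_l\Delta_k$ are nonnegative, so the resulting system projects onto $\mathcal E$. Each of the $\lceil\log_2n\rceil$ levels of the recursion contributes $O(Ln\log n)$ inequalities. □

## 4. Lower bounds

### 4.1. A matrix with weights of different orders

Fix integers $m,K\ge1$ and put $\Lambda=7m^2K^4$. Let $\beta_1,\dots,\beta_m$ satisfy $\beta_m=1$ and $\beta_i\ge\Lambda\beta_{i+1}$ for $i<m$. It is convenient to set $\beta_{m+1}=1/\Lambda$. Then $\sum_{l=j}^{m+1}\beta_l\le2\beta_j$ for all $j$.

Define a matrix with rows $(S,t)$, where $S\subseteq[1,m]$ and $t\in[0,K]$, and columns $p\in[0,K]^m$, by

$$M(S,t;p)=\sum_{i\in S}\beta_i(p_i-t)^++\sum_{i\notin S}\beta_i(t-p_i)^+.\tag{5}$$

**Lemma 3.** *Let $\tilde M$ satisfy $M\le\tilde M\le M+1/\Lambda$ entrywise. Then*

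$$\operatorname{rk}_+(\tilde M)\ge\frac{mK}{2\log_2(mK+1)}.$$

*If moreover $\beta_i\ge\Lambda\beta_{i+1}^2$ for all $i<m$, then $\operatorname{rk}_+(\tilde M)\ge mK/4$.*

*Proof.* A *probe* is a triple $\pi=(S,i,t)$ with $i\in S\subseteq[1,m]$ and $t\in[0,K-1]$. There are $mK2^{m-1}$ probes. The row of $\pi$ is $(S,t)$. Its column is given by

$$p_i=t+1,\qquad p_l=0\ \text{ for } l\in S\setminus\{i\},\qquad p_l=K\ \text{ for } l\notin S.$$

Write $\tilde M(\pi',\pi)$ for the entry in the row of $\pi'$ and the column of $\pi$. Then $\tilde M(\pi,\pi)\ge\beta_i$.

For probes $\pi=(S,i,t)$ and $\pi'=(S',i',t')$, let $f$ be the smallest element of $(S\triangle S')\cup\{m+1\}$. Let $j$ be the smallest element of that set other than $i$. An index $l\ne i$ on which $S$ and $S'$ agree contributes nothing to $M(\pi',\pi)$, and any index $l$ contributes at most $K\beta_l$. Therefore,

$$\tilde M(\pi',\pi)\le2K\beta_j+\begin{cases}\beta_i(t+1-t')^+,&i\in S',\\ \beta_i(t'-t-1)^+,&i\notin S',\end{cases}\tag{6}$$

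and, exchanging the roles of the probes,

$$\tilde M(\pi,\pi')\le K\beta_{i'}+2K\beta_f.\tag{7}$$

Write $\tilde M$ as a sum of $N=\operatorname{rk}_+(\tilde M)$ nonnegative rank-one terms. We may assume $N\le mK$. Assign each probe $\pi$ to a term that contributes at least $\beta_i/N$ to $\tilde M(\pi,\pi)$. In a rank-one matrix, the two diagonals of a $2\times2$ submatrix have equal products. So two probes assigned to the same term satisfy

$$\tilde M(\pi',\pi)\,\tilde M(\pi,\pi')\ge\frac{\beta_i\beta_{i'}}{N^2}>\frac{6K^2\beta_i\beta_{i'}}{\Lambda}.\tag{8}$$

*Claim.* Two probes assigned to the same term satisfy neither (A) nor (B) below. Under the additional hypothesis on $\beta$, they do not satisfy (C) either.

(A) $S=S'$ and $t<t'$.

(B) $t'\le t$, $i=f$ and $i'<j$.

(C) $S\ne S'$, $t<t'$ and $i<f$.

In all three cases the last term of (6) vanishes.

In case (A), $f=j=m+1$. So the two factors in (8) are at most $2K\beta_i/\Lambda$ and $3K\beta_{i'}$.

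In case (B), $j$ exceeds both $i$ and $i'$. So the factors are at most $2K\min\{\beta_i,\beta_{i'}\}/\Lambda$ and $3K\max\{\beta_i,\beta_{i'}\}$.

In case (C), $j=f\le m$. Since $\beta_f,\beta_{i'}\ge1$, the factors are at most $2K\beta_f$ and $3K\beta_f\beta_{i'}$. Moreover $\beta_f^2\le\beta_i/\Lambda$.

Each case contradicts (8), which proves the claim.

Fix one term. By (A), all its probes with a given set $S$ have the same third entry $t(S)$. Let $I(S)\subseteq S$ be the set of their second entries. The number of probes assigned to the term is $\sum_S|I(S)|$.

For the first bound, consider the map

$$(S,A)\mapsto\big(S\setminus A,\ t(S),\ \min I(S)\big),\qquad I(S)\ne\emptyset,\quad A\subseteq I(S).$$

It is injective. Indeed, suppose that distinct pairs $(S,A)$ and $(S',A')$ have the same image. Then $S\ne S'$. Let $i=\min(S\triangle S')$, and assume by symmetry that $i\in S$. Since $S\setminus A=S'\setminus A'$, we have $i\in A\subseteq I(S)$. Put $i'=\min I(S')=\min I(S)\le i$. Then the probes $(S,i,t(S))$ and $(S',i',t(S'))$ satisfy (B), a contradiction.

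The map has at most $mK2^m$ images. Including the sets with $I(S)=\emptyset$, we obtain

$$2^{-m}\sum_S2^{|I(S)|}\le mK+1.$$

By Jensen's inequality, the term receives at most $2^m\log_2(mK+1)$ probes. Comparing with the total number of probes gives the first bound.

For the second bound, consider the map

$$(S,e)\mapsto S\setminus\{e\},\qquad e\in I(S),\quad e>\min I(S).$$

It is also injective. Otherwise $S\setminus\{e\}=S'\setminus\{e'\}$ for two such pairs with $e<e'$, and so $S\triangle S'=\{e,e'\}$.

If $t(S')\le t(S)$, then the probes $(S,e,t(S))$ and $(S',\min I(S'),t(S'))$ satisfy (B), with $j=e'$. If $t(S')>t(S)$, then the probes $(S,\min I(S),t(S))$ and $(S',e',t(S'))$ satisfy (C). Both are impossible.

Hence $\sum_S(|I(S)|-1)^+\le2^m$, and the term receives at most $2^{m+1}$ probes. This gives $N\ge mK/4$. □

We use two integer choices of $\beta$. The *geometric* weights $\beta_i=\Lambda^{m-i}$ give the first bound. The *doubly exponential* weights $\beta_i=\Lambda^{2^{m-i}-1}$ give the second.

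### 4.2. Budget sets that require large formulations

**Theorem 3.** *Let $n=m+K$ with $m,K\ge1$. For each statement below there is a budget uncertainty set with integer data, deviations at most $n$ and at most $m+1$ distinct weights for which it holds.*

1. *The weights have at most $6m\log_2n$ bits, and $\operatorname{xc}(\mathcal E)\ge\dfrac{mK}{2\log_2(mK+1)}-1$.*
2. *$\operatorname{xc}(\mathcal E)\ge mK/4-1$.*

*Proof.* Take geometric $\beta$ for the first statement and doubly exponential $\beta$ for the second. Put $h=2\beta_1\ge\sum_{i=1}^m\beta_i$ and

$$d_k=k,\quad b_k=h\quad(k\in[1,K]),\qquad\qquad d_{K+i}=K,\quad b_{K+i}=\beta_i\quad(i\in[1,m]).$$

Since $\Lambda<n^6$, the geometric choice meets the stated bound on the number of bits.

Given $p\in[0,K]^m$, multiply inequality (1) for $T=[1,p_i]\cup\{K+i\}$ by $\beta_i$, for each $i\in[1,m]$. Multiply the inequality for $T=[1,K]$ by $h-\sum_{i=1}^m\beta_i$, and add all of them. In the sum, $z$ has coefficient $h$, and each $y_l$ has coefficient at most $b_l$. Therefore,

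$$\tau\ge\sum_{i=1}^m\beta_i\Big(\sum_{k=1}^{p_i}x_k+(K-p_i)x_{K+i}\Big)+\Big(h-\sum_{i=1}^m\beta_i\Big)\sum_{k=1}^Kx_k\tag{9}$$

is valid for $\mathcal E$.

Given $(S,t)$, let $x_k=[\![k\le t]\!]$ for $k\in[1,K]$, and let $x_{K+i}=[\![i\in S]\!]$. Taking $z=t$ and $y_l=(d_l-t)^+x_l$ shows that $(x,\tau)\in\mathcal E$ for

$$\tau=ht+(K-t)\sum_{i\in S}\beta_i.$$

The slack of (9) at this point is

$$\sum_{i=1}^m\beta_i\big((t-p_i)^++(p_i-t)[\![i\in S]\!]\big)=M(S,t;p).$$

The result follows from Lemma 3 and (2). □

We summarize the bounds in the next theorem.

**Theorem 4.** *For large $n$, the maximum of $\operatorname{xc}(\mathcal E)$ over budget uncertainty sets on $n$ variables is*

1. *between $\Omega(n\min\{n,L\}/\log^2n)$ and $O(\min\{n^2,\,Ln\log^2n\})$, for integer weights of at most $L$ bits, where $L\ge6\log_2n$;*
2. *between $\Omega(nq)$ and $O(nq\log^2n)$, for at most $q$ distinct weights, where $2\le q\le n$;*
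3. *$\Theta(n^2)$, for unrestricted weights.*

*Proof.* The upper bounds follow from Theorem 2 and RP3. For the first lower bound, apply the first part of Theorem 3 with $m=\min\{\lfloor n/2\rfloor,\lfloor L/(6\log_2n)\rfloor\}$. For the others, apply its second part with $m=\min\{\lfloor n/2\rfloor,q-1\}$ and with $m=\lfloor n/2\rfloor$, respectively. □

As noted in Section 1.1, these lower bounds hold already for $\mathcal F=\{0,1\}^n$, whose convex hull has $2n$ facets. Formulation RP4 of [2] is exact for an integral nominal polytope and uses $n+1$ copies of its constraints. Thus its overhead of order $n$ cannot be avoided in general, even by a linear program designed for one uncertainty set and required only to be exact for every $a$.

## 5. The completion time polytope

For processing times $w\in\mathbb R^n$ with $w>0$, let $\mathcal C(w)$ be the convex hull of the completion time vectors $C$ of the $n!$ single-machine schedules without idle time. For $w=\mathbf 1$ this is the permutahedron, whose extension complexity is $\Theta(n\log n)$ [8].

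For every $w$, Wolsey's description of $\mathcal C(w)$ as a projected cube has size $n(n-1)$; see [10]. The best lower bound we are aware of is the $\Omega(n\log n)$ obtained by counting faces as in [8]. Lemma 3 shows that the quadratic size is necessary in the worst case.

**Theorem 5.** *The maximum of $\operatorname{xc}(\mathcal C(w))$ over all $w>0$ is $\Theta(n^2)$. There are integer processing times of $O(n\log n)$ bits with $\operatorname{xc}(\mathcal C(w))=\Omega(n^2/\log n)$.*

*Proof.* For a set $A$ of jobs, consider Queyranne's inequality [12]

$$\sum_{j\in A}w_jC_j\ge\sum_{j\in A}w_j^2+\sum_{j,l\in A,\ j<l}w_jw_l.$$

Its slack at a schedule is the sum of $w_jw_l$ over all $j\in A$ and $l\notin A$ such that $l$ precedes $j$.

Let $m=\lfloor n/2\rfloor$ and $K=n-m$. Take $m$ short jobs of lengths $\beta_1,\dots,\beta_m$, and $K$ long jobs of length $H=4\Lambda\beta_1^2$. For a row $(S,t)$ of (5), let $A$ consist of the first $t$ long jobs and the short jobs in $S$. For a column $p$, schedule the long jobs in order, and let exactly $p_i$ of them precede short job $i$.

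Pairs of long jobs contribute nothing to the slack. Pairs of a long and a short job contribute exactly $H\,M(S,t;p)$. Pairs of short jobs contribute at most $(2\beta_1)^2=H/\Lambda$. After division by $H$, the slack matrix therefore satisfies the hypothesis of Lemma 3. By (2), doubly exponential $\beta$ gives the first statement and geometric $\beta$ gives the second. □

The slack above vanishes exactly when $A$ is an initial segment of the schedule, whatever $w$ is. So $\mathcal C(w)$ has the facet–vertex incidences of the permutahedron, and no bound based on these incidences alone can prove Theorem 5.

## 6. Conclusion

The number of inequalities needed to attain the LP bound of RP1–RP3 depends on the weights of the budget. It is nearly linear for polynomially bounded integer weights, regardless of the deviations. In the worst case it grows in proportion to the length of the weights, up to logarithmic factors, until it becomes quadratic.

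The lower bounds concern exact agreement of the LP bounds, and our $\Omega(n^2)$ examples have weights of exponential length. With weights of polynomial length we obtain $\Omega(n^2/\log n)$, and we do not know whether the logarithm can be removed. The constants in Theorem 2 are large, and we have not tested that formulation computationally.
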